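\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{alg}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Descent algorithms reaching local minima of any radius for the difference between lattice submodular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimisation of $f-g$, where $f$ and $g$ are lattice submodular functions with values in $[0,1]$, in $n$ variables with at most $k$ levels each. The majorisation-minimisation algorithms of McMeel and Parpas stop at a point that no unit step in one variable improves. For $3\le r\le n$, we find a point that cannot be improved by more than $\eps$ by changing any $r$ variables arbitrarily, using $\Oh(nk+nr/\eps)+(C/\eps)^{2r}$ evaluations in expectation. For constant $\eps$, this reaches radius $r=\Theta(\log nk)$ in polynomial time. We also find a point within $\eps$ of the global minimum using $\Oh(nk)+(C/\eps)^{n-1}$ evaluations. Lower bounds show that the exponents $2r$ and $n-1$, and the logarithmic radius, are best possible.
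\end{abstract}

\section{Introduction}
Objectives in discrete optimisation often weigh a submodular cost against a submodular benefit. When each decision has several levels, the natural domain is the lattice $\X=\prod_{i=1}^n\X_i$, where $\X_i=\{0,\ldots,k_i-1\}$ and $2\le k_i\le k$. A function $f$ on $\X$ is lattice submodular if
\[
f(x)+f(y)\ge f(\min(x,y))+f(\max(x,y))\qquad\text{for all }x,y\in\X,
\]
and modular if it is a sum of functions of one variable. We wish to minimise $v=f-g$ for lattice submodular $f$ and $g$. One evaluation returns $f(x)$ and $g(x)$. We shift $f$ and $g$, and scale them by a common factor, so that both take values in $[0,1]$. An accuracy $0<\eps\le1/2$ is therefore measured against their ranges.

For example, let $x_i$ be the strength of the sensor at site $i$, let $f$ be the price of a placement, and let $g$ be the information it gives. A better placement may require removing two weak sensors and buying a strong one elsewhere. A method that only rules out unit changes at one site can miss this, which suggests the following notion.

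\begin{defn}[Local minimum of radius $r$]
A point $x$ is an $(r,\eps)$-local minimum of $v$ if $v(x)\le v(y)+\eps$ for every $y\in\X$ that differs from $x$ in at most $r$ coordinates. For $r=n$ we call it an $\eps$-global minimum.
\end{defn}

For set functions, majorisation-minimisation was introduced to this problem in \cite{NB} and developed in \cite{IB}. McMeel and Parpas \cite{MP} carried the SubSup, SupSub and ModMod procedures to the lattice, building on \cite{Bach}. Their iterates decrease monotonically and stop at a point that no step $\pm e_i$ improves. El Halabi, Orfanides and Hoheisel \cite{EOH} used DC programming to reach additive $\eps$-local minima of radius one for set functions in $\Oh(1/\eps)$ iterations, and comparable guarantees on lattices followed in \cite{OHE}. We use their additive tolerance rather than the relative one of \cite{MP}. The complete variant in \cite{EOH} also rules out improvement by subsets and supersets, but it solves a concave minimisation problem in each iteration. For radius $r$, we know of no earlier bound better than that of searching the neighbourhood, which takes about $\binom nr k^r$ evaluations per iteration.

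Our main result, Theorem \ref{thm:main}, removes $r$ from the exponents of both $n$ and $k$. For $r\ge3$, a randomised descent algorithm always returns an $(r,\eps)$-local minimum, and its expected number of evaluations is
\[
\Oh(nk+nr/\eps)+(C/\eps)^{2r},
\]
where $C$ is an absolute constant. For fixed $r$ and $\eps$, this is within a constant factor of the cost of writing down one modular bound in \cite{MP}. The bound appears to be new for set functions too. For $n\ge3$ we also obtain an $\eps$-global minimum deterministically with $\Oh(nk)+(C/\eps)^{n-1}$ evaluations (Theorem \ref{thm:global}). Neither exponent can be lowered (Theorems \ref{thm:lowglobal} and \ref{thm:lowlocal}). We assume no monotonicity or Lipschitz condition. Unlike SupSub and ModMod in \cite{MP}, we need no bound on the failure of diminishing returns.

Several ingredients have precedents. Comparing the bottom and top of a shrinking box is the idea of the double greedy algorithm \cite{BFNS,GP}. The monotonicity in Lemma \ref{lem:defect} and the one-coordinate bound behind Lemma \ref{lem:maj} appear in its analysis in \cite{NRW}. Our scans adapt the decomposition of bounded submodular set functions in \cite{GHRU}, which was shown in \cite{FKV} to be a decision tree whose random paths are short. Keeping disjoint solutions so that one survives later changes is an idea of \cite{MKK}. The lower bounds adapt the hidden-set functions of \cite{SF} and the hidden-path method of \cite{Aldous}.

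\subsection{Outline}
Section 2 measures how far a coordinate is from behaving modularly, and derives tight modular bounds. Section 3 gives three algorithms and proves them correct. The first minimises globally, and the other two apply it to blocks of $r$ coordinates. Section 4 contains the complexity of the third algorithm, the lower bounds, and constrained problems. Section 5 concludes.

\section{Preliminaries}
Throughout, $2\le r\le n$, and $C$ denotes an absolute constant that may change from line to line. We put $\kappa_2=\log_2^2(1/\eps)$ and $\kappa_j=1$ for $j\ge3$. We count evaluations; the arithmetic work of our algorithms is larger by at most a factor polynomial in $n$.

Write $|x|=\sum_i x_i$, and write $x^{i\to t}$ for $x$ with coordinate $i$ replaced by $t$. For submodular $h$ and $s\le t$,
\begin{equation}\label{eq:dd}
h(x^{i\to t})-h(x^{i\to s})\quad\text{is non-increasing in }x.
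\end{equation}
Conversely, $h$ is submodular if all its mixed differences $h(x+e_i+e_j)-h(x+e_i)-h(x+e_j)+h(x)$, $i\ne j$, are non-positive \cite{Bach}. We shall control $v$ through the submodular function $F=f+g$, whose values lie in $[0,2]$.

\begin{lem}\label{lem:chain}
Consider an increasing or decreasing sequence in $\X$ in which each step changes at most one coordinate and no coordinate changes twice. Along it, the positive increments of $F$ sum to at most $2$, and the absolute increments sum to at most $6$.
\end{lem}
\begin{proof}
Reversing the order of every coordinate preserves submodularity, so assume the sequence increases. From its first point, carry out only the steps that had positive increments. By \eqref{eq:dd}, each gains at least as much as before, and the total gain is at most $2$. All the increments together sum to at least $-2$, so the negative ones sum to at least $-4$.
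\end{proof}

\subsection{The defect of a coordinate}
A \emph{box} is a product $B=\prod_iB_i$ of non-empty subsets $B_i\subseteq\X_i$, not necessarily intervals. Restrictions of submodular functions to boxes are submodular.

\begin{defn}[Defect]
Let $a$ and $b$ be the least and greatest points of a box $B$. Put
\[
\phi_{B,i}(t)=F(a^{i\to t})-F(b^{i\to t}),\qquad d_i(B)=\phi_{B,i}(b_i)-\phi_{B,i}(a_i).
\]
We call $d_i(B)$ the defect of $i$ in $B$. Computing it takes four evaluations.
\end{defn}

\begin{lem}\label{lem:defect}
The function $\phi=\phi_{B,i}$ is non-decreasing, and $0\le d_i(B')\le d_i(B)\le4$ for every box $B'\subseteq B$. For $x,y\in B$ and $s,t\in B_i$,
\begin{equation}\label{eq:transfer}
\bigl|[v(x^{i\to t})-v(x^{i\to s})]-[v(y^{i\to t})-v(y^{i\to s})]\bigr|\le|\phi(t)-\phi(s)|\le d_i(B).
\end{equation}
\end{lem}
\begin{proof}
Let $s\le t$ and $h\in\{f,g,F\}$. By \eqref{eq:dd}, for every $x\in B$ the increment $h(x^{i\to t})-h(x^{i\to s})$ lies in the interval
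\[
[\,h(b^{i\to t})-h(b^{i\to s}),\ h(a^{i\to t})-h(a^{i\to s})\,].
\]
For $h=F$ its length is $\phi(t)-\phi(s)$, which is the sum of the lengths for $f$ and $g$. This proves monotonicity and \eqref{eq:transfer}. Taking $s=\min B'_i$ and $t=\max B'_i$, we see that $d_i(B')$ is the length of a subinterval of the interval for $F$. Finally, $|\phi|\le2$.
\end{proof}

To \emph{thin} coordinate $i$ of $B$ with tolerance $\delta$, give each $t\in B_i$ the label $\lfloor\phi_{B,i}(t)/\delta\rfloor$. Among the values with each label, keep one that minimises $v(a^{i\to t})$.

\begin{lem}\label{lem:thin}
Thinning takes $\Oh(|B_i|)$ evaluations and keeps at most $2+d_i(B)/\delta$ values. For every $x\in B$, the kept value $t$ with the same label as $x_i$ satisfies $v(x^{i\to t})\le v(x)+\delta$.
\end{lem}
\begin{proof}
The values of $\phi_{B,i}$ on $B_i$ lie in an interval of length $d_i(B)$, which bounds the number of labels. For the last claim, apply \eqref{eq:transfer} with $y=a$ and $s=x_i$.
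\end{proof}

Applying the lemma to one coordinate after another, we see that thinning $j$ coordinates of a box raises the minimum of $v$ by at most $j\delta$.

\subsection{Lower and upper bounds}
Given $z_1,\ldots,z_{i-1}$, let
\[
B^i(z)=\{z_1\}\times\cdots\times\{z_{i-1}\}\times\X_i\times\cdots\times\X_n,
\qquad \phi_i^z=\phi_{B^i(z),i}.
\]
Let $z\in\X$, and let $a,b$ be the least and greatest points of $B^i(z)$. For $h\in\{f,g\}$, let $\underline h_i(t)$ and $\overline h_i(t)$ be the smaller and the larger of
\[
h(a^{i\to t})-h(a^{i\to z_i})\qquad\text{and}\qquad h(b^{i\to t})-h(b^{i\to z_i}).
\]
With $\Oh(nk)$ evaluations we can form the modular function
\[
M_z(x)=v(z)+\sum_{i=1}^n\bigl(\overline f_i(x_i)-\underline g_i(x_i)\bigr).
\]

\begin{lem}\label{lem:maj}
For all $x,z\in\X$ we have
\[
0\le M_z(x)-v(x)\le\sum_{i=1}^{n-1}|\phi_i^z(x_i)-\phi_i^z(z_i)|.
\]
In particular, $M_z$ majorises $v$ and is tight at $z$.
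\end{lem}
\begin{proof}
For $h\in\{f,g\}$, write
\[
h(x)-h(z)=\sum_{i=1}^n\bigl[h(z_{<i},x_i,x_{>i})-h(z_{<i},z_i,x_{>i})\bigr].
\]
As in Lemma \ref{lem:defect}, term $i$ lies in $[\underline h_i(x_i),\overline h_i(x_i)]$, and the lengths of these intervals for $f$ and $g$ add up to $|\phi_i^z(x_i)-\phi_i^z(z_i)|$. The function $\phi_n^z$ is zero.
\end{proof}

\section{Three algorithms}

\subsection{Global minimisation}
A ModMod step minimises one modular majoriser. We first show that a family of majorisers, whose size does not depend on $k$, describes $v$ everywhere.

Fix $1\le p\le n-1$. The \emph{tree of depth $p$ and accuracy $\eps$} has levels $Z_0,\ldots,Z_p$, where $Z_0$ contains only the empty sequence. To form $Z_i$, take each $z\in Z_{i-1}$, thin coordinate $i$ of $B^i(z)$ with tolerance $\eps/p$, and extend $z$ by each kept value. A single node may have about $4p/\eps$ children, but the tree is much smaller than this suggests.

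\begin{lem}\label{lem:tree}
We have $|Z_p|\le(71/\eps)^p$. For every $x\in\X$ there is $z\in Z_p$ with $v(z,x_{>p})\le v(x)+\eps$. If $p=n-1$ and each $z\in Z_p$ is completed by $z_n=0$, then
\begin{equation}\label{eq:cover}
v(x)\le\min_{z\in Z_{n-1}}M_z(x)\le v(x)+\eps\qquad\text{for all }x\in\X.
\end{equation}
\end{lem}
\begin{proof}
Put $\delta=\eps/p$. For $z\in Z_p$ and $0\le i\le p$, let
\[
s_i=F(z_{\le i},0,\ldots,0)-F(z_{\le i},k_{i+1}-1,\ldots,k_n-1),\qquad c_i=\lfloor s_i/\delta\rfloor.
\]
The number $c_0$ does not depend on $z$. For $i\ge1$ we have $s_i=\phi_i^z(z_i)$, so $c_i$ is the label of $z_i$. Siblings have different labels, so the integer vector $(c_i-c_{i-1})_{i=1}^p$ determines $z$.

The first arguments of $F$ above form an increasing sequence, and the second a decreasing one. Lemma \ref{lem:chain} gives $\sum_i|s_i-s_{i-1}|\le12$, and hence
\[
\sum_{i=1}^p|c_i-c_{i-1}|\le\rho:=\lfloor12p/\eps\rfloor+p.
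\]
The number of vectors in $\mathbb Z^p$ with $\ell_1$-norm at most $\rho$ is at most
\[
2^p\binom{\rho+p}{p}\le\bigl(2e(12/\eps+2)\bigr)^p\le(71/\eps)^p.
\]

Given $x$, descend the tree, choosing at level $i$ the child $z_i$ with the same label as $x_i$. Applying Lemma \ref{lem:thin} at each level gives $v(z,x_{>p})\le v(x)+p\delta$. Also $|\phi_i^z(x_i)-\phi_i^z(z_i)|\le\delta$ for all $i\le p$, so Lemma \ref{lem:maj} gives \eqref{eq:cover}.
\end{proof}

Minimising every $M_z$ already yields an $\eps$-global minimum. To reach the optimal exponent, we treat the last coordinates more economically. The two-variable case resembles divide-and-conquer searching of Monge matrices \cite{SMAWK}.

\begin{lem}\label{lem:small}
An $\eps$-global minimum can be found with $\Oh(k+\kappa_2/\eps)$ evaluations if $n=2$, and with $\Oh(k+\eps^{-2})$ evaluations if $n=3$.
\end{lem}
\begin{proof}
In both cases we return the best point evaluated.

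\emph{Two variables.} Thin coordinate $1$ with tolerance $\eps/2$, leaving $m=\Oh(1/\eps)$ values. Put $H=1+\lceil\log_2m\rceil$ and $\delta=\eps/(2H)$. Starting with the resulting box, process a box $I\times Y$ as follows. Thin coordinate $2$ with tolerance $\delta$, obtaining $Y'$. If $|I|=1$, evaluate all of $I\times Y'$. Otherwise split $I$ into lower and upper halves $I',I''$, and process $I'\times Y'$ and $I''\times Y'$. There are at most $H$ levels, so the total loss is at most $\eps/2+H\delta=\eps$.

In two variables $d_1=d_2$, so
\[
d_2(I\times Y)\le d_1(I\times\X_2)=\phi_{\X,1}(\max I)-\phi_{\X,1}(\min I).
\]
Over one level of the recursion these numbers sum to at most $4$. Fewer than $2m$ boxes are processed, so the sets $Y'$ have total size at most $4m+4H/\delta=\Oh(\kappa_2/\eps)$. Apart from $\Oh(k)$ initial evaluations, the cost is proportional to this total.

\emph{Three variables.} Put $\delta=\eps/6$ and thin all three coordinates with tolerance $\delta$. Let $m=\Oh(1/\eps)$ be a power of two that bounds the number of values left in each. For each power of two $s\le m$, cut the values of each coordinate into consecutive runs of $s$ values, the last possibly shorter. Call a product of three runs an $s$-cell, and write $d=d_1+d_2+d_3$.

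Starting with the $m$-cell, process an $s$-cell $B$ as follows. If $d(B)\le\delta s^{1/3}$, thin its three coordinates with tolerance $\delta$ and evaluate the at most $(2+s^{1/3})^3\le27s$ remaining points. Otherwise \emph{split} $B$, that is, process its at most eight $(s/2)$-cells. A $1$-cell has $d=0$, so the recursion ends. The total loss is at most $6\delta=\eps$.

To count the split cells, fix $s$ and a run $I$ of coordinate $1$. The function $\psi(u)=F(\max I,u)-F(\min I,u)$ is non-increasing on $\X_2\times\X_3$, and
\[
d_1(I\times I_2\times I_3)=\psi(\min I_2,\min I_3)-\psi(\max I_2,\max I_3).
\]
Group the pairs $(I_2,I_3)$ by the difference of their positions. There are at most $2m/s$ groups, and within a group each rectangle lies below the next in both coordinates. The sum of $d_1$ over a group is therefore at most
\[
\psi(0,0)-\psi(k_2-1,k_3-1)=\phi_{\X,1}(\max I)-\phi_{\X,1}(\min I).
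\]
Summing over groups and over $I$ gives at most $8m/s$. By symmetry, $d$ sums to at most $24m/s$ over all $s$-cells. Hence at most $24m/(\delta s^{4/3})$ of them are split. The children of each cost $\Oh(s)$ evaluations, not counting their descendants. The total cost is
\[
\Oh(k+m)+\sum_{s=1,2,4,\ldots}\Oh\bigl(m\delta^{-1}s^{-1/3}\bigr)=\Oh(k+\eps^{-2}).\qedhere
\]
\end{proof}

\begin{alg}[Global minimisation]\label{alg:global}
If $n\le3$, use Lemma \ref{lem:small}. Otherwise:
\begin{enumerate}
\item Thin every coordinate with tolerance $\eps/(3n)$.
\item On the resulting box, build the tree of depth $n-3$ and accuracy $\eps/3$.
\item At each leaf, minimise over the last three coordinates to accuracy $\eps/3$ by Lemma \ref{lem:small}. Return the best point found.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:global}
Algorithm \ref{alg:global} returns an $\eps$-global minimum using $\Oh(nk)+\kappa_n(C/\eps)^{n-1}$ evaluations.
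\end{theorem}
\begin{proof}
We may assume $n\ge4$. Each step loses at most $\eps/3$. The first costs $\Oh(nk)$ and leaves $\Oh(n/\eps)$ values in each coordinate. The tree has at most $(213/\eps)^{n-3}$ leaves. Each leaf costs $\Oh(n/\eps+\eps^{-2})$, and each of its fewer than $n$ ancestors costs $\Oh(n/\eps)$. The factors polynomial in $n$ are absorbed by $C^{n-1}$.
\end{proof}

\subsection{Descent from a given point}
For the two remaining algorithms and their analysis, fix
\[
\delta=\frac{\eps}{8r},\qquad L=r\lceil8/\eps\rceil.
\]
Thin each coordinate of $\X$ once with tolerance $\delta$, and let $\Y_i$ be the set of kept values. This costs $\Oh(nk)$, and $|\Y_i|=\Oh(r/\eps)$.

A \emph{block} is a set $S$ of at most $r$ coordinates. A \emph{block step} from $x$ minimises $v$ to accuracy $\eps/4$ over the box with sides $\Y_i\cup\{x_i\}$ for $i\in S$ and $\{x_i\}$ for $i\notin S$. We use Algorithm \ref{alg:global} on the coordinates in $S$, or enumeration if $|S|\le1$. By Theorem \ref{thm:global}, a block step costs at most $\kappa_r(C/\eps)^{r-1}$ evaluations.

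\begin{alg}[Block descent]\label{alg:descent}
The input is a starting point $x$ and a rule giving a non-empty family of blocks $\mathcal S(x)$ at each point.
\begin{enumerate}
\item Perform a block step from $x$ for every $S\in\mathcal S(x)$. Let $x'$ be the best result.
\item If $v(x')<v(x)-\eps/4$, move to $x'$ and repeat. Otherwise return $x$.
\end{enumerate}
\end{alg}

\begin{lem}\label{lem:stop}
Algorithm \ref{alg:descent} decreases $v$ monotonically and makes fewer than $8/\eps$ moves, so it changes at most $L-r$ coordinates in all. If it returns $x$, and $y\in\X$ agrees with $x$ outside some $S\in\mathcal S(x)$, then $v(x)\le v(y)+\eps/2+r\delta$.
\end{lem}
\begin{proof}
The first claim holds because $-1\le v\le1$. For the second, moving the coordinates of $y$ in $S$ into the sets $\Y_i$ loses at most $r\delta$. The block step and the stopping rule each lose at most $\eps/4$.
\end{proof}

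Taking $\mathcal S(x)$ to be all blocks of size $r$ gives the following at once.

\begin{theorem}\label{thm:start}
From any starting point, block descent over all blocks of size $r$ reaches an $(r,\eps)$-local minimum using $\Oh(nk)+\kappa_r\binom nr(C/\eps)^r$ evaluations.
\end{theorem}

\subsection{Descent with few blocks}
We now remove the factor $\binom nr$ by choosing the starting point. Let $\xi$ be a random corner of $\X$, with the $\xi_i$ independent and uniform on $\{0,k_i-1\}$. For a set $A$ of coordinates, put
\[
B_A=\{x\in\X: x_i=\xi_i\text{ for all }i\in A\}.
\]
We say that the coordinates in $A$ are \emph{pinned}. The plan is to pin a few coordinates so that nearly all the others have small defect. By \eqref{eq:transfer}, coordinates of small defect can be compared one at a time, so only the remaining ones need to be tried in combination.

Let $J$ be a set of coordinates, to be chosen below. At a point $x$, define the set $Y$ and, for $i\in J$, the \emph{gain} $\gamma_i$ by
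\[
Y=\{i\in J:x_i\ne\xi_i\},\qquad
\gamma_i=v(x)-\min_{t\in\Y_i\cup\{x_i\}}v(x^{i\to t})\ge0.
\]

\begin{defn}[Scan]
Let $P\subseteq\{1,\ldots,40L\}$ with $|P|\le r$. The scan for $P$ starts with $A=W=\emptyset$ and visits $J$ in increasing order. A coordinate $i$ is \emph{light} if $d_i(B_A)\le\delta$ when it is visited, and \emph{heavy} otherwise. Heavy coordinates receive ranks $1,2,\ldots$ as they are found. A heavy coordinate joins $W$ if its rank is in $P$. Otherwise it joins $A$, unless it belongs to $Y$.

The scan \emph{fails} if it reaches rank $40L$. If not, it ends when $|W|=r$ or $J$ is exhausted. Its block $S_P$ consists of $W$ and the $r-|W|$ light coordinates of largest gain, or all the light coordinates if there are fewer.
\end{defn}

\begin{alg}[Descent with few blocks]\label{alg:few}\leavevmode
\begin{enumerate}
\item Draw $\xi$ and set $A_0=\cdots=A_L=\emptyset$.
\item For $i=1,\ldots,n$: if $d_i(B_{A_j})>\delta$ for some $j$, add $i$ to the first such $A_j$.
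\item Put $J=\bigcup_jA_j$. If $|J|>64L(L+1)$, restart with a fresh $\xi$.
\item Set $x_i=\xi_i$ for $i\in J$, and $x_i\in\arg\min_{t\in\X_i}v(\xi^{i\to t})$ for $i\notin J$.
\item Run Algorithm \ref{alg:descent} from $x$, using the blocks $S_P$ of all scans at the current point. If a scan fails, restart with a fresh $\xi$.
\end{enumerate}
\end{alg}

All blocks lie in $J$, so coordinates outside $J$ keep their values from step 4. By Lemma \ref{lem:stop}, we have $|Y|\le L-r$ throughout.

\begin{lem}\label{lem:correct}
Any point $x$ returned by Algorithm \ref{alg:few} is an $(r,\eps)$-local minimum.
\end{lem}
\begin{proof}
Let $y$ differ from $x$ exactly on a set $T$ with $|T|\le r$. We construct a point $y''$ that agrees with $x$ outside some block $S_P$ and satisfies $v(y'')\le v(y)+3r\delta$. Lemma \ref{lem:stop} then gives $v(x)\le v(y)+\eps/2+4r\delta=v(y)+\eps$.

The $L+1$ sets $A_j$ are disjoint and $|Y\cup T|\le L$, so some $A_j$ misses $Y\cup T$. The box $B_{A_j}$ contains $\xi$, $x$ and $y$. Every $i\notin J$ had defect at most $\delta$ when tested in step 2, and defects only fall as $A_j$ grows. By \eqref{eq:transfer} and the choice of $x_i$ in step 4, resetting a coordinate $i\in T\setminus J$ of $y$ to $x_i$ raises $v$ by at most $\delta$. Resetting them all gives a point $\tilde y$ that differs from $x$ on $T'=T\cap J$, with
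\[
v(\tilde y)\le v(y)+|T\setminus J|\,\delta.
\]

Now consider the scan in which a heavy coordinate joins $W$ exactly when it belongs to $T'$. This is the scan for the set $P$ of ranks of those coordinates, so it does not fail. If $|W|=r$, then $T'=S_P$ and we take $y''=\tilde y$.

Otherwise the scan visits all of $J$, and every coordinate in $T'\setminus W$ is light. Its final set $A$ misses $Y\cup T'$, so $x,\tilde y\in B_A$. Light coordinates are not pinned, and have defect at most $\delta$ in $B_A$. By Lemma \ref{lem:thin}, $v(x)-v(x^{i\to y_i})\le\gamma_i+\delta$. Hence, by \eqref{eq:transfer}, resetting the coordinates in $T'\setminus W$ to their values in $x$ turns $\tilde y$ into a point $y'$ with
\[
v(y')\le v(\tilde y)+\sum_{i\in T'\setminus W}(\gamma_i+2\delta).
\]
The point $y'$ agrees with $x$ outside $W$. Move each $i\in S_P\setminus W$ to a value attaining $\gamma_i$. By \eqref{eq:transfer} again, the resulting point $y''$ satisfies
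\[
v(y'')\le v(y')-\sum_{i\in S_P\setminus W}(\gamma_i-\delta).
\]
Gains are non-negative and $|T'\setminus W|\le r-|W|$, so the total gain of $S_P\setminus W$ is at least that of $T'\setminus W$. Adding the three inequalities gives $v(y'')\le v(y)+3r\delta$.
\end{proof}

\section{Theoretical Analysis}

\subsection{Complexity}
We must show that restarts are rare. The difficulty is that the path of the descent, and so the set $Y$, depends on all of $\xi$. We first study processes without this dependence.

A \emph{pinning process} starts with $A=\emptyset$, visits $i=1,\ldots,n$, and decides whether to add $i$ to $A$. The decision may depend on $\xi$ only through $\xi_1,\ldots,\xi_{i-1}$, and $i$ may be added only if $d_i(B_A)>\delta$.

\begin{lem}\label{lem:pin}
The final set of a pinning process satisfies $\mathbb E|A|\le16L$ and $\Pr[|A|\ge t]\le3^{8L}(2/3)^t$.
\end{lem}
\begin{proof}
Let $a,b$ be the least and greatest points of the current box $B_A$. When $i$ is about to be added,
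\[
\delta<d_i(B_A)=\bigl[F(a^{i\to k_i-1})-F(a)\bigr]+\bigl[F(b^{i\to0})-F(b)\bigr].
\]
If $\xi_i=k_i-1$, the addition changes $F(a)$ by the first bracket. If $\xi_i=0$, it changes $F(b)$ by the second. Call the addition \emph{productive} if it raises $F(a)$ or $F(b)$ by more than $\delta/2$. Given $\xi_1,\ldots,\xi_{i-1}$, this has probability at least $1/2$.

Let $N$ count the productive additions. Lemma \ref{lem:chain} applies to the successive points $a$, and to the successive points $b$. So $N\le8/\delta\le8L$ always, and $\mathbb E|A|\le2\,\mathbb EN\le16L$. An addition multiplies $(3/2)^{|A|}3^{-N}$ by $1/2$ if it is productive, and by $3/2$ otherwise. This quantity is therefore a supermartingale starting at $1$. Thus $\mathbb E(3/2)^{|A|}\le3^{8L}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $f,g:\X\to[0,1]$ be lattice submodular, let $2\le r\le n$, and let $0<\eps\le1/2$. Algorithm \ref{alg:few} always returns an $(r,\eps)$-local minimum of $f-g$. Its expected number of evaluations is
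\[
\Oh(nk+nr/\eps)+\kappa_r(C/\eps)^{2r},
\]
where $\kappa_2=\log_2^2(1/\eps)$ and $\kappa_r=1$ for $r\ge3$.
\end{theorem}
\begin{proof}
Correctness is Lemma \ref{lem:correct}. We first bound the probability that an attempt ends in a restart. Each $A_j$ is built by a pinning process, so $\mathbb E|J|\le16L(L+1)$. Step 3 therefore restarts with probability at most $1/4$.

Fix a set $R\subseteq\{1,\ldots,40L\}$ with $|R|\le L$. Consider the process that visits $J$ in order, ranks the heavy coordinates as a scan does, and pins exactly those whose rank is not in $R$. Whether $i\in J$ depends only on $\xi_1,\ldots,\xi_{i-1}$, so this is a pinning process.

Suppose that some scan fails at some iterate. Let $R$ be the set of ranks of its heavy coordinates in $W\cup Y$. Then $|R|\le L$, and the process for $R$ follows the scan up to rank $40L$. It therefore pins at least $39L$ coordinates. There are at most $(40e)^L$ sets $R$. By Lemma \ref{lem:pin}, the probability that any scan fails during the attempt is at most
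\[
\bigl(40e\cdot3^8\cdot(2/3)^{39}\bigr)^L<1/4.
\]
The expected number of attempts is thus at most $2$.

Steps 1 to 4 cost $\Oh(nL+nk)$ evaluations. Step 5 has $\Oh(1/\eps)$ iterations, in which $|J|=\Oh(r^2/\eps^2)$. For $j\in\{r-1,r\}$, the number of sets $P$ with $|P|\le j$ is at most $(40eL/j)^j\le(C/\eps)^j$. One iteration has three costs.
\begin{enumerate}
\item The gains cost $\Oh(|J|r/\eps)=\Oh(r^3/\eps^3)$.
\item A scan with $|P|=r$ uses only evaluations already made by the scan for $P\setminus\{\max P\}$. So all scans together cost $(C/\eps)^{r-1}\Oh(|J|)\le(C/\eps)^{r+1}$.
\item There are at most $(C/\eps)^r$ block steps, costing $\kappa_r(C/\eps)^{2r-1}$ in total.
\end{enumerate}
Since $r\ge2$, each of these is at most $\kappa_r(C/\eps)^{2r-1}$. The bound follows.
\end{proof}

\subsection{Additive hardness}
We now take $\X=\{0,\ldots,k-1\}^n$. The bounds below concern the worst-case number of evaluations of randomised algorithms that succeed with probability at least $1/2$. By Markov's inequality they also apply, up to a factor $2$, to the expected cost of algorithms that always succeed.

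We use a standard observation. Suppose that $N$ instances each agree with one reference instance outside a set of points, that these $N$ sets are disjoint, and that each set contains all correct outputs for its instance. Then at least $N/2-1$ evaluations are needed. Indeed, for each choice of random bits, the $q$ queries and the output on the reference instance meet at most $q+1$ of the sets, and the algorithm fails on all the other instances.

\begin{theorem}\label{thm:lowglobal}
If $k\ge n/\eps$, then finding an $\eps$-global minimum needs at least $\frac12\max\{k,(28\eps)^{-(n-1)}\}-1$ evaluations.
\end{theorem}
\begin{proof}
The instances $f=0$, $g=\mathbf 1[x_1=t]$ give the first term.

For the second, put $p=n-1$ and $K=\lceil p/\eps\rceil-1$, so that $p\le K\le k-1$ and $p/K>\eps$. For $z\in\X$ with $|z|=K$, define
\begin{align*}
Kg(x)&=\min\{K,|x|\},\\
Kf_z(x)&=\min\bigl\{K,\ |\max(x-z,0)|+\min\{|\min(x,z)|,K-p\}\bigr\}.
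\end{align*}
Sums, and truncation at a constant, preserve the class of non-decreasing submodular functions. So $f_z$ and $g$ are submodular, with values in $[0,1]$. If $f_z(x)\ne g(x)$, then $|\min(x,z)|>K-p$ and $|\max(x-z,0)|<p$, which gives $\|x-z\|_1<2p$. As $f_z(z)-g(z)=-p/K<-\eps$, every correct output is such a point.

There are $\binom{K+p}{p}\ge\eps^{-p}$ choices of $z$. Each is determined by its first $p$ coordinates, so at most $2^p\binom{5p}{p}\le28^p$ of them lie within $\ell_1$-distance $4p$ of any one. We can therefore select at least $(28\eps)^{-p}$ of them at mutual distance at least $4p$. Now apply the observation with reference instance $(g,g)$.
\end{proof}

Thus for fixed $n\ge3$ and $k\ge n/\eps$, global minimisation has complexity $\Theta(k+\eps^{-(n-1)})$. Adding unused coordinates to an instance in $r$ variables also shows that an $(r,\eps)$-local minimum needs $\frac12(28\eps)^{-(r-1)}-1$ evaluations when $k\ge r/\eps$. For fixed $\eps<1/28$ and such $k$, polynomially many evaluations therefore suffice exactly when $r=\Oh(\log nk)$. The next result shows that the exponent $2r$ is necessary.

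\begin{theorem}\label{thm:lowlocal}
Fix $r\ge2$. There is $c_r>0$ such that the following holds for all sufficiently small $\eps$. Put $\ell=\lceil(2r+2)\log_2(1/\eps)\rceil$, and let $n\ge4\ell$ and $k\ge1/\eps$. Then finding an $(r,\eps)$-local minimum needs at least
\[
c_r\,\min\{n,1/\eps\}^r\,\eps^{-r}\,\ell^{-(2r+1)}
\]
evaluations.
\end{theorem}
\begin{proof}
Put $\Lambda=\ell+r+1\le2\ell$ and
\[
q=\Bigl\lfloor\min\Bigl\{\frac n2,\frac1{100\eps}\Bigr\}\Bigr\rfloor,\qquad
m=\Bigl\lfloor\frac1{100\eps\ell^2}\Bigr\rfloor,\qquad
T=\Bigl\lfloor\frac1{100\eps\ell^3}\Bigr\rfloor.
\]
We use points $(u,y)$ with $u=(u^0,u^1)\in\{0,1\}^\ell\times\{0,1\}^\ell$ and $y\in\{0,\ldots,k-1\}^q$. A bit of $u$ is read from a coordinate of $\X$ as $\min(x_i,1)$, which preserves submodularity. Any other coordinates are unused. Let $\sigma(y)$ be the number of non-zero entries of $y$, and put
\[
\mathcal N=\{y:|y|=m,\ \sigma(y)=r\},\qquad N=|\mathcal N|=\binom qr\binom{m-1}{r-1}.
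\]
We count the output as a query and show that $TN/20$ queries do not suffice. This gives the stated bound.

\emph{The instance.} Draw targets $z_0,\ldots,z_T\in\mathcal N$ and keys $\pi_1,\ldots,\pi_{T+1}\in\{0,1\}^\ell$, uniformly and independently. The \emph{stage} of $u$ is the largest $t\in\{1,\ldots,T\}$ with $u^{t\bmod2}=\pi_t$, or $0$ if there is none. For $u$ of stage $t$, put
\begin{align*}
\lambda(u)&=\Lambda-\|u^{(t+1)\bmod2}-\pi_{t+1}\|_1\in[r+1,\Lambda],\\
w(u,y)&=-\Lambda t-\lambda(u)\mathbf 1[y=z_t],\\
V(u,y)&=w(u,y)+\sigma(y).
\end{align*}
As in \cite{NB,MP}, we add a function that is submodular enough to absorb the mixed differences of $V$. Let $h(y)=\min\{|y|,m\}+\min\{|y|,m+1\}$ and
\[
G(u,y)=\Lambda(2\ell+1-|u|)\,h(y)+\Lambda(T+1)(4\ell^2-|u|^2).
\]
All mixed differences of $G$ are non-positive, and $\sigma$ is modular. To see that $G+V$ is submodular, we compare the mixed differences of $w$ and $G$ at $(u,y)$.
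\begin{enumerate}
\item In two coordinates of $u$, that of $w$ is at most $2\Lambda(T+1)$, because $-\Lambda(T+1)\le w\le0$. That of $G$ is $-2\Lambda(T+1)$.
\item In two coordinates of $y$, that of $w$ is at most $\Lambda$, and is positive only if $|y|=m-1$. There, that of $G$ is at most $-\Lambda$.
\item In one coordinate of each, that of $w$ is at most $\Lambda$, because at most one of $y,y+e_j$ lies in $\mathcal N$. It vanishes unless $|y|\le m$. There, that of $G$ is $-\Lambda(h(y+e_j)-h(y))\le-\Lambda$.
\end{enumerate}
The ranges of $G$ and $G+V$ have length at most $18\ell^2m+16\ell^3T+4\ell T+q\le1/(2\eps)$. After adding constants that do not depend on the random choices, $f=2\eps(G+V)$ and $g=2\eps G$ take values in $[0,1]$. Since $G$ is fixed, an evaluation reveals only $V$.

\emph{Every $(r,\eps)$-local minimum has stage $T$.} As $V$ is integer-valued, it suffices to lower $V$ from any point of stage $t<T$ by changing at most $r$ coordinates. If $y\notin\{0,z_t\}$, set a non-zero entry of $y$ to zero. If $y=0$, replace it by $z_t$, which changes $V$ by $r-\lambda(u)<0$. If $y=z_t$, flip a bit in which $u^{(t+1)\bmod2}$ differs from $\pi_{t+1}$. Such a bit exists by the definition of the stage, and flipping it cannot lower the stage. If the stage stays the same, $\lambda$ rises by one. If the stage rises, $V$ changes by at most $\lambda(u)-\Lambda<0$.

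\emph{Stage $T$ is hard to reach.} Fix a deterministic algorithm making $Q\le TN/20$ queries. Run it against a modified oracle that keeps a level $j$, initially $0$. This oracle uses the formula for $V$, but computes the stage using only $t\le j$. After answering a query with $y=z_j$ at a level $j<T$, it raises the level by one.

Before a query at level $j<T$, the whole history is determined by $\pi_1,\ldots,\pi_j$ and $z_0,\ldots,z_j$. The later keys are still uniform, so the query has true stage above $j$ with probability at most $T2^{-\ell}$. Since $T\le1/\eps$ and $N\le\eps^{-(2r-1)}$, the probability that this ever happens is at most $QT2^{-\ell}\le1/20$. If it never happens, all answers are the true ones, and success requires reaching level $T$.

Until $z_j$ is hit, the queries at level $j$ follow a sequence determined by $\pi_1,\ldots,\pi_j$ and $z_0,\ldots,z_{j-1}$. So level $j$ is completed using at most $N/10$ queries with probability at most $1/10$. Reaching level $T$ within $Q$ queries requires at least $T/2$ levels to be completed this quickly. By Markov's inequality this has probability at most $1/5$. The success probability is thus at most $1/4$, and averaging over random bits extends this to randomised algorithms.
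\end{proof}

In this range and for fixed $r$, the better of Theorems \ref{thm:start} and \ref{thm:main} is optimal up to a power of $\log(1/\eps)$ and the additive term $\Oh(nk)$. For $n=k=\lceil1/\eps\rceil$, the complexity is $\eps^{-2r}$ up to logarithmic factors. The freedom to choose the starting point in Theorem \ref{thm:main} is also needed.

\begin{exmp}[A prescribed start]
On $\{0,1\}^n$, take $z$ with $|z|=r$, and put
\[
V(x)=\min\{|x|,1\}-2\cdot\mathbf 1[x=z],\qquad G(x)=2\min\{|x|,r\}.
\]
As in case 2 above, $f=(G+V)/(2r+1)$ and $g=G/(2r+1)$ are submodular, with values in $[0,1]$. If $\eps<1/(2r+1)$, then $z$ is the only $(r,\eps)$-local minimum whose value is at most $v(0)$. Any method that descends from $0$ to an $(r,\eps)$-local minimum therefore needs $\frac12\binom nr-1$ evaluations.
\end{exmp}

\subsection{Constrained Optimisation}
The approximation \eqref{eq:cover} holds at every point, so one family of majorisers serves for every feasible set.

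\begin{theorem}
Let $\mathcal C\subseteq\X$ be non-empty. A point $x\in\mathcal C$ with $v(x)\le\min_{\mathcal C}v+\eps$ can be found using at most $(71/\eps)^{n-1}$ modular minimisations over $\mathcal C$ and $\Oh(nk(71/\eps)^{n-1})$ evaluations.
\end{theorem}
\begin{proof}
Building the tree of depth $n-1$ and the functions $M_z$ costs $\Oh(nk)$ evaluations per leaf. Minimise each $M_z$ over $\mathcal C$, and let $x$ attain the smallest of these minima. By \eqref{eq:cover}, $v(x)\le\min_z\min_{\mathcal C}M_z\le\min_{\mathcal C}v+\eps$.
\end{proof}

For a budget on $|x|$, for instance, each modular problem is solved exactly by dynamic programming over the coordinates and the budget used so far.

\section{Conclusion}
The procedures of \cite{MP} certify a point against unit steps in one coordinate. We have shown how to certify a point, up to an additive $\eps$, against arbitrary changes in any $r$ coordinates, with a number of evaluations that is linear in $nk$ for fixed $r$ and $\eps$. The exponent of $1/\eps$ is optimal both for fixed radius and for global minimisation.

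Some questions remain. We have not shown that the term $nk$ is necessary when $n$ grows, and the bounds for fixed radius differ by logarithmic factors. It would also be interesting to know whether a deterministic algorithm can match Theorem \ref{thm:main}.

\end{document}
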